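# Reconstructing low-complexity unobserved causes

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the dependence between two observed variables $X$ and $Y$ is due to an unobserved variable $Z$ with $r\ge 3$ states. We ask how pure the conditionals $P(X|Z)$ and $P(Y|Z)$ must be, in the sense of Janzing et al., for $P(X,Y)$ to determine $Z$. If both are $k$-wise pure, the exact threshold is $k\ge (r+3)/2$. From there on, no other variable with at most $r$ states explains the dependence, whatever its conditionals. For linearly independent conditionals with purity orders $k$ and $l$, the condition $k+l\ge r+1+\sqrt{r-1}$ suffices, and it is optimal for infinitely many $r$. For finite ranges these conditions involve only the supports, and the cause can be reconstructed in polynomial time.

## 1 Introduction

An unobserved variable $Z$ with $X\perp\!\!\!\perp Y\,|\,Z$ explains the dependence between $X$ and $Y$, either as a common cause or as a mediator. We call it a *latent cause* in both cases. Even if its number of states $r$ is known, many latent causes usually fit the same $P(X,Y)$. With three observed variables the situation is better: by Kruskal's theorem, the cause is unique once the Kruskal ranks of the three conditionals sum to at least $2r+2$ [Kruskal, 1977; Allman et al., 2009]. With two variables no rank condition is enough, and uniqueness has to come from nonnegativity.

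Janzing et al. [2011] introduced a hierarchy of nonnegativity conditions called $k$-wise purity. Their Theorem 3 reconstructs a binary cause from pairwise purity. The two ends of the hierarchy have since been studied under other names. The case $k=2$ is mutual irreducibility [Scott et al., 2013], and $k=r$ is joint irreducibility [Katz-Samuels et al., 2019]. For finite ranges, $k=r$ means that each state has an *anchor*, an observed value that occurs under this state only. This is the separability assumption of nonnegative matrix factorization [Donoho and Stodden, 2003; Arora et al., 2012]. We ask what the levels in between achieve. Can the order of purity play the role for two variables that Kruskal rank plays for three?

The main known criterion for global uniqueness without anchors requires both factors to be sufficiently scattered [Huang et al., 2014]. It depends on the sizes of the probabilities. Rigidity theory gives conditions for local uniqueness [Krone and Kubjas, 2021]. A recent nonnegative extension of Kruskal's theorem reduces, for two variables, to anchors on both sides [Wang and Yuan, 2026]. Saulus et al. [2026] recover Boolean factors when one side is disjunct, which is the finite form of purity, but they keep anchors on the other side.

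We answer the question positively. Let $P(X|Z)$ be $k$-wise pure and $P(Y|Z)$ be $l$-wise pure, with linearly independent conditionals. We show that $Z$ is the only latent cause with at most $r$ states if

$$k+l>r+2+\sqrt{5\,|k-l|} \tag{1}$$

or

$$k+l\ge r+1+\sqrt{r-1}. \tag{2}$$

Nothing is assumed about the conditionals of the competing causes. Uniqueness can fail whenever $k+l\le r+2$, so (1) is exact for $k=l$. For infinitely many $r$, (2) is the best possible condition on $k+l$ alone. Condition (1) covers models that have no anchors and are not sufficiently scattered under any rescaling.

Section 2 proves uniqueness and Section 3 gives the matching counterexamples. Section 4 contains the reconstruction algorithm and Section 5 some examples. Section 6 states what remains open.

## 2 Conditions for a unique cause: purity on both sides

The ranges of $X$ and $Y$ are arbitrary measurable spaces. The range of $Z$ is $[r]=\{1,\dots,r\}$, and only states of positive probability are counted. An $s$-set is a subset of $[r]$ with $s$ elements. We write $S+z$ and $S-z$ for adding and removing an element.

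**Definition 1 (pure conditionals, after Janzing et al.)**
*For $1\le k\le r$, the conditional $P(Y|Z)$ is $k$-wise pure if an affine combination of $k$ of the distributions $P(Y|z)$ is a probability distribution only when all its coefficients are nonnegative.*

The next lemma restates purity in the form we use.

**Lemma 1 (domination)**
*$P(Y|Z)$ is $k$-wise pure if and only if no inequality*

$$P(Y|z)\le c\sum_{w\in K}P(Y|w) \tag{3}$$

*holds with $z\notin K$, $|K|\le k-1$ and $0\le c<\infty$. For finite range, this says that no support of a $P(Y|z)$ is covered by $k-1$ of the other supports. If $P(Y|Z)$ is $k$-wise pure with $k>r/2$, then the $P(Y|z)$ are linearly independent.*

Proof: If (3) holds, then $(c+1)\sum_{w\in K}P(Y|w)-P(Y|z)$ is a nonzero nonnegative measure. After normalization it violates purity. Conversely, suppose that a linear combination is a nonnegative measure and has a negative coefficient at $z$. Then (3) holds with $K$ the set of states with positive coefficients.

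A nontrivial linear relation among distributions has coefficients of both signs. Applying the last observation to the relation and to its negative shows that it has at least $k$ coefficients of each sign. Hence $2k\le r$. $\square$

Pure conditionals can have strictly positive densities. Exact zeros appear once we pass to a polyhedral cone.

**Lemma 2 (exact zeros)**
*Let $P(Y|Z)$ be $k$-wise pure. Let $C\subseteq\mathbb R_{\ge0}^r$ be a polyhedral cone that contains the vector $(P(Y\in F|z))_z$ for every event $F$. Then every $S$ with $|S|\ge r-k+1$ is the support of a vector in $C$. The same holds with the vectors $(P(Y\in F,Z=z))_z$.*

Proof: Fix finitely many generators of $C$ and let $z\in S$. Suppose that every generator that is positive at $z$ is also positive somewhere outside $S$. For large $c$, the inequality $v(z)\le c\sum_{w\notin S}v(w)$ then holds for all generators, and thus on $C$. This contradicts Lemma 1. So some generator is positive at $z$ and supported in $S$. Add these generators over $z\in S$. The last statement follows by rescaling the coordinates. $\square$

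**Lemma 3 (spanning)**
*Let $r\ge 2s-1$, and for every $s$-set $S$ let $p_S\ge0$ be a vector with support $S$. For every $\alpha\ne0$ in $\mathbb R^r$, an $s$-set $S$ with $\langle\alpha,p_S\rangle\ne0$ can be found from the signs of $\alpha$. In particular, the $p_S$ span $\mathbb R^r$.*

Proof: After replacing $\alpha$ by $-\alpha$ if necessary, it has at least $s$ nonnegative entries, of which at least one is positive. Let $S$ index $s$ such entries, including a positive one. $\square$

We now reduce uniqueness to a problem about finite sets.

**Definition 2 (band embeddings)**
*Let $1\le s<u<r$. An $(s,u)$-band embedding assigns to every $S\subseteq[r]$ with $s\le|S|\le u$ a set $f(S)\subseteq[r]$, such that $f(S)\subseteq f(T)$ if and only if $S\subseteq T$.*

Let $P(X|Z)$ be $k$-wise pure and $P(Y|Z)$ be $l$-wise pure, with $k+l\ge r+3$. Put

$$s=r-k+1,\qquad u=l-1, \tag{4}$$

so that $s<u$. Let $Z'$ be another latent cause of $P(X,Y)$, with range $[r']$ and $r'\le r$. Define

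$$a(E)=(P(X\in E,Z=z))_z,\qquad b(F)=(P(Y\in F|z))_z,$$

and define $a'(E)$ and $b'(F)$ in the same way from $Z'$.

Let $\mathcal A$ be the set of nonnegative vectors in the linear span of all pairs $(a(E),a'(E))$. Define $\mathcal B$ likewise from the pairs $(b(F),b'(F))$. Both $\langle a(E),b(F)\rangle$ and $\langle a'(E),b'(F)\rangle$ equal $P(X\in E,Y\in F)$. By bilinearity,

$$\langle p,q\rangle=\langle p',q'\rangle\qquad\text{for all }(p,p')\in\mathcal A,\ (q,q')\in\mathcal B. \tag{5}$$

The projections of $\mathcal A$ and $\mathcal B$ to the first $r$ coordinates are polyhedral cones. By Lemma 2 we can choose, for $s\le|S|\le u$,

$$(p_S,p'_S)\in\mathcal A\ \text{ with }\operatorname{supp}p_S=S,\qquad (q_S,q'_S)\in\mathcal B\ \text{ with }\operatorname{supp}q_S=[r]\setminus S.$$

**Lemma 4 (a competing cause defines a band embedding)**
*Let $f(S)$ be the union of the sets $\operatorname{supp}p'$ over all $(p,p')\in\mathcal A$ with $\operatorname{supp}p\subseteq S$. Then $q'_S$ vanishes on $f(S)$, and $f$ is an $(s,u)$-band embedding.*

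Proof: If $(p,p')\in\mathcal A$ and $\operatorname{supp}p\subseteq S$, then $\langle p',q'_S\rangle=\langle p,q_S\rangle=0$. All entries are nonnegative, so $q'_S$ vanishes on $f(S)$. The map $f$ is monotone by definition. If $f(S)\subseteq f(T)$, then $\langle p_S,q_T\rangle=\langle p'_S,q'_T\rangle=0$, and hence $S\subseteq T$. $\square$

To classify band embeddings we use three known results.

**(a)** [Bollobás, 1965] Let $A_i,B_i$ be finitely many finite sets such that $A_i\cap B_j=\emptyset$ exactly when $i=j$. Then $\sum_i\binom{|A_i|+|B_i|}{|A_i|}^{-1}\le1$.

**(b)** [Hu and Zhang, 2026, Theorem 1.1] A family of nonempty sets is *$d$-cover-free* if no member lies in the union of at most $d$ others. For $d\ge1$, a $d$-cover-free family on $n$ points with more than $n$ members has $n\ge(d+1)^2$. This was conjectured by Erdős et al. [1985].

**(c)** [Ramras and Donovan, 2011] Call two $s$-sets *adjacent* if their union has $s+1$ elements. For $r\neq2s$, every automorphism of this graph is induced by a permutation of $[r]$.

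The following lemma is the main step. If an embedding enlarges a set, then the enlargement has to grow as elements are added. Result (a), applied to unrelated chains as in Griggs et al. [1984], limits this growth.

**Lemma 5 (rigidity of band embeddings)**
*Let $f$ be an $(s,u)$-band embedding. Put $g=u-s$ and $t=r-u$, and assume $t\ge s$. Suppose that*

$$t\le g^2+g+1\qquad\text{or}\qquad 5(t-s)\le g^2 .$$

*Then there is a permutation $\pi$ of $[r]$ with $f(S)=\pi(S)$ for all $s$-sets $S$.*

Proof: Let $e(S)=|f(S)|-|S|$ and $\varepsilon(S)=\max\{e(S),0\}$. Both are nondecreasing under inclusion, because $f$ is strictly monotone. Let $\varepsilon_j$ be the average of $\varepsilon$ over all $j$-sets. In Steps 1 to 3 we assume $\varepsilon_s>0$ and derive a contradiction.

*Step 1: cover-free families.* Let $|S|=j<u$, and put $D_z=f(S+z)\setminus f(S)$ for $z\notin S$. These $r-j$ sets are nonempty. They lie in the complement of $f(S)$, which has $r-j-e(S)$ points. If $D_z\subseteq\bigcup_{w\in K}D_w$ with $|K|\le u-j$, then $f(S+z)\subseteq f(S\cup K)$, so $z\in K$. Thus the $D_z$ are distinct and $(u-j)$-cover-free.

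Choose an $s$-set with $e(S)\ge1$. It gives a $g$-cover-free family of $g+t$ sets on at most $g+t-1$ points. By (b),

$$t\ge g^2+g+2. \tag{6}$$

This contradicts the first hypothesis. So from now on $5(t-s)\le g^2$.

*Step 2: lower bound on the growth.* Again let $|S|=j<u$. At most $r-j-e(S)$ of the sets $D_z$ contain a point that lies in no other $D_w$. So at least $e(S)$ of them contain no such point. Each of these has at least $u-j+1$ points, since otherwise at most $u-j$ other sets would cover it. We have $e(S+z)-e(S)=|D_z|-1\ge0$ for every $z\notin S$. Therefore

$$\sum_{z\notin S}\big(\varepsilon(S+z)-\varepsilon(S)\big)\ge(u-j)\,\varepsilon(S),$$

where the case $\varepsilon(S)=0$ follows from monotonicity. Averaging over $S$ gives

$$\varepsilon_{j+1}-\varepsilon_j\ge\frac{u-j}{r-j}\,\varepsilon_j\ge\frac{u-j}{g+t}\,\varepsilon_s .$$

We sum over $j=s,\dots,u-1$ and use $t\ge g^2$:

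$$\varepsilon_u-\varepsilon_s\ \ge\ \frac{g(g+1)}{2(g+t)}\,\varepsilon_s\ \ge\ \frac{g^2}{2t}\,\varepsilon_s. \tag{7}$$

*Step 3: upper bound on the growth.* Let $n=s+t$. For an $s$-set $S$ inside a $u$-set $T$, put

$$N(S,T)=\binom{|f(S)|+r-|f(T)|}{|f(S)|}=\binom{n+e(S)-e(T)}{s+e(S)}.$$

Fix a $g$-set $G$, and let $S$ run over the $\binom ns$ many $s$-sets disjoint from $G$. The pairs $f(S)$ and $[r]\setminus f(S\cup G)$ satisfy the hypothesis of (a). Hence $\sum_S 1/N(S,S\cup G)\le1$. By the inequality of arithmetic and geometric means, the average of $\log N(S,S\cup G)$ is at least $\log\binom ns$. Averaging over $G$, the same bound holds for $\log N(S,T)$ with a uniformly random pair $S\subset T$.

Write $\Delta=\varepsilon(T)-\varepsilon(S)$. We claim that

$$N(S,T)\le\binom ns\Big(\frac ts\Big)^{\varepsilon(S)}\Big(\frac tn\Big)^{\Delta}. \tag{8}$$

If $e(T)<0$, both exponents vanish. Since $e(S)\le e(T)$ and $s\le n/2$, we then have $N(S,T)\le\binom n{s+e(S)}\le\binom ns$.

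If $e(T)\ge0$, then $r-|f(T)|=t-\varepsilon(T)$ and $|f(S)|\le m:=s+\varepsilon(S)$. So $N(S,T)\le\binom{n-\Delta}m$. Now (8) follows from

$$\binom{v-1}{m}\Big/\binom vm=1-\frac mv\le\frac tn\quad(m<v\le n),\qquad \binom n{i+1}\Big/\binom ni\le\frac ts\quad(s\le i<n).$$

Taking logarithms in (8) and averaging yields

$$(\varepsilon_u-\varepsilon_s)\log\Big(1+\frac st\Big)\le\varepsilon_s\log\frac ts. \tag{9}$$

By (6) we have $t-s\le g^2/5<t/5$, so $s>4t/5$. With natural logarithms,

$$\log\Big(1+\frac st\Big)>\log\frac95>\frac12,\qquad \log\frac ts\le\frac{t-s}{s}\le\frac{g^2}{4t}.$$

Hence (9) contradicts (7). We conclude that $|f(S)|\le s$ for all $s$-sets.

*Step 4: the permutation.* Applying (a) to the images of the $s$-sets and their complements gives $\sum_S\binom r{|f(S)|}^{-1}\le1$. There are $\binom rs$ terms and $s<r/2$, so every image has exactly $s$ elements. Thus $f$ permutes the $s$-sets.

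If $|T|=s+1$, then $f(T)$ contains exactly $s+1$ many $s$-sets, so $|f(T)|=s+1$. Hence $f$ maps adjacent $s$-sets to adjacent $s$-sets. It is therefore an automorphism of the finite graph in (c), and the claim follows. $\square$

**Theorem 1 (uniqueness of the latent cause)**
*Let $Z$ be a latent cause with $r\ge3$ states. Let $P(X|Z)$ be $k$-wise pure and $P(Y|Z)$ be $l$-wise pure, where the variables are named so that $k\ge l$. Assume (1) or (2). Let $Z'$ be any latent cause of $P(X,Y)$ with at most $r$ states.*

*(i) $Z'$ has exactly $r$ states, and $P(Y|Z')=P(Y|Z)$ after relabeling.*

*(ii) If the $P(Y|z)$ are linearly independent, then also $P(X,Z',Y)=P(X,Z,Y)$.*

Proof: With $s$ and $u$ from (4), we have $g=k+l-r-2$ and $t-s=k-l\ge0$. Both conditions imply $g\ge1$. Condition (1) gives $5(t-s)\le g^2$. Condition (2) gives $(g+1)^2\ge r-1\ge g+t$, and thus $t\le g^2+g+1$. By Lemmas 4 and 5, the sets $f(S)$ cover $[r]$, so $r'=r$. Relabel $Z'$ such that $f(S)=S$ for all $s$-sets. Then $p'_S$ is supported in $S$, and $q'_S$ vanishes on $S$.

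If $S$ and $T$ are $s$-sets with $S\setminus T=\{z\}$, then (5) becomes

$$p'_S(z)\,q'_T(z)=p_S(z)\,q_T(z)>0. \tag{10}$$

Let $S_1,S_2$ be adjacent $s$-sets containing $z$. The $s$-set $T=(S_1\cup S_2)-z$ satisfies $S_1\setminus T=S_2\setminus T=\{z\}$. By (10), the ratio $p'_S(z)/p_S(z)$ is the same for $S_1$ and $S_2$. The $s$-sets containing $z$ are connected under adjacency, so this ratio depends only on $z$. Thus $p'_S=\Lambda p_S$ for a single diagonal matrix $\Lambda$.

By (5), $b(F)-\Lambda b'(F)$ is orthogonal to every $p_S$. Since $r\ge2s+1$, Lemma 3 gives $b(F)=\Lambda b'(F)$. Taking $F$ to be the whole range shows that $\Lambda$ is the identity, which proves (i). It follows that $\sum_z\big(a(E)_z-a'(E)_z\big)P(Y|z)=0$ for every event $E$, which proves (ii). $\square$

For equal orders, linear independence is automatic by Lemma 1.

**Corollary 1 (half purity suffices)**
*If $P(X|Z)$ and $P(Y|Z)$ are both $k$-wise pure with $k\ge(r+3)/2$, then $Z$ is, up to relabeling, the only latent cause with at most $r$ states.*

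This corollary does not depend on (b). For $t=s$ the right side of (9) is zero, which already contradicts the first inequality in (7).

The independence assumption in part (ii) cannot be dropped. Suppose that $\sum_z\alpha_zP(Y|z)=0$ and that some value $x$ has positive probability under all states. Then adding a small multiple of $\alpha$ to $(P(x,z))_z$ leaves $P(X,Y)$ unchanged.

Part (i) can hold far from independence. Let $X=Z$, and let $Y$ range over the $(l-1)$-sets $T$ with $P(T|z)\propto\prod_{w\in T}(z-w)^2$. This conditional is $l$-wise pure, and its distributions span at most $2l-1$ dimensions. Theorem 1 can therefore show that $r$ states are needed where the dimension of the span shows only about $2\sqrt r$. For $k=r$, bounds of this order on the number of states are known from neighborly polytopes [Fiorini et al., 2013]. For $k=l$ and finite ranges, the number of states also follows from the Boolean rank computed by Parnas et al. [2019].

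## 3 Obstructions to a unique cause: reversal and projective planes

Two constructions show that the conditions are sharp. In both, the ranges are finite and the conditionals on each side are linearly independent.

**Theorem 2 (sharpness)**
*Let $r\ge3$. In each of the following cases there is a latent cause with $r$ states and purity orders $k$ and $l$, together with a second latent cause with $r$ states whose set of distributions $P(Y|z)$ is different.*

*(i) $k,l\in[r]$ and $k+l\le r+2$.*

*(ii) $k=r$ and $l=q+1$, where $q$ is a prime power with $q^2+q+1\le r$.*

Proof: (i) Choose $m$ with $1\le m\le r-1$ and $l-1\le m\le r-k+1$. Let $Z$ be uniform. Given $Z=z$, let $X$ be a uniform $m$-set containing $z$, and let $Y$ be an independent uniform $m$-set avoiding $z$.

Given $z$ and $r-m$ other states, the complement of those states is a value of $X$ that is possible under $z$ and under none of them. Given $z$ and $m$ other states, the set of those states is such a value of $Y$. By Lemma 1, the conditionals are pure of orders $r-m+1\ge k$ and $m+1\ge l$. They are linearly independent because, for $0<j<r$, the indicator vectors of the $j$-sets span $\mathbb R^r$.

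The probability $P(X=S,Y=T)$ is proportional to $|S\setminus T|=|T\setminus S|$. Hence the same distribution arises from a uniform $Z'$ that $X$ avoids and $Y$ contains. For $r\ge3$, the family of $m$-sets avoiding one state never equals the family of $m$-sets containing one state. So the distributions of $Y$ differ.

(ii) Let $Z$ be uniform and $X=Z$. Identify $q^2+q+1$ of the states with the lines of a projective plane of order $q$. Under such a state, let $Y$ be a uniform point of the line. Give each remaining state a value of $Y$ of its own.

Any $q$ other lines cover at most $q$ of the $q+1$ points of a line, so $P(Y|Z)$ is $(q+1)$-wise pure. The incidence matrix $M$ is invertible, because $MM^{\mathsf T}=qI+J$ with $J$ the all-ones matrix. The variable $Y$ takes $r$ values, so $Z'=Y$ is a second latent cause with $r$ states. Its distributions of $Y$ are all point masses. $\square$

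Part (i) shows that the threshold in Corollary 1 is exact for every $r\ge3$.

For $q^2+q+1\le r\le q^2+2q+2$, condition (2) reads $k+l\ge r+q+2$, while part (ii) has $k+l=r+q+1$. So (2) is exact for all these $r$. For general $r$, the prime number theorem provides $q=(1-o(1))\sqrt r$. The least value of $k+l$ that always guarantees uniqueness is therefore $r+(1+o(1))\sqrt r$.

At $r=q^2+q+1$, part (ii) has $k+l=r+1+\sqrt{k-l}$. Hence the constant $5$ in (1) cannot be replaced by any constant below $1$.

## 4 Reconstruction from a finite table

Exact nonnegative factorization is NP-hard in general [Vavasis, 2009]. Polynomial-time methods use anchors [Arora et al., 2012] or faces of the latent simplex that contain enough data points [Ge and Zou, 2015]. Under purity, the zeros of the table lead to the factorization.

**Theorem 3 (polynomial-time reconstruction)**
*Let $X$ and $Y$ have finite ranges $\mathcal X$ and $\mathcal Y$, and let the table $P(x,y)$ be rational. Under the assumptions of Theorem 1, a deterministic algorithm computes $r$ and the distributions $P(Y|z)$ from the table alone, in time polynomial in its size.*

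If the $P(Y|z)$ are linearly independent, $P(X,Z)$ then follows by solving a linear system.

Proof: We keep $s$ from (4), although the algorithm does not know it. Let $\beta(S)=\bigcup_{z\in S}\operatorname{supp}P(Y|z)$. Row $x$ of the table has support $\beta(\operatorname{supp}a(x))$. Let $\mathcal U$ be the family of all unions of row supports, including the empty union. Every member of $\mathcal U$ has the form $\beta(S)$. Lemma 1, applied to $X$ and to $Y$, gives

$$\beta(S)\in\mathcal U\ \text{ if }|S|\ge s,\qquad \beta(S)\subseteq\beta(T)\iff S\subseteq T\ \text{ if }|T|\le s+1. \tag{11}$$

We never list $\mathcal U$. We only need the upper and lower neighbors of a member $U$ under inclusion, and these can be computed in polynomial time. The upper neighbors are the minimal sets obtained by enlarging $U$ by one row support. For the lower neighbors, form for each $y\in U$ the union of all row supports contained in $U-y$, and keep the maximal results.

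By (11), the upper neighbors of $\beta(S)$ for $|S|=s$ are the sets $\beta(S+z)$. Likewise, the lower neighbors of $\beta(T)$ for $|T|=s+1$ are the sets $\beta(T-z)$.

**Finding a starting point.** Compute a maximal chain in $\mathcal U$. It has at most $|\mathcal Y|+1$ members. We show that one of them is $\beta(S)$ for an $s$-set $S$.

Let $\sigma(U)=\{z:\beta(\{z\})\subseteq U\}$, so that $U=\beta(\sigma(U))$. There are consecutive members $U_0\subset U_1$ of the chain with $|\sigma(U_0)|<s\le|\sigma(U_1)|$. Choose an $s$-set $S$ between $\sigma(U_0)$ and $\sigma(U_1)$. Then $U_0\subsetneq\beta(S)\subseteq U_1$, so $\beta(S)=U_1$.

We run the next two steps from every member of the chain, and describe the run from $\beta(S)$.

**Naming the states.** The upper neighbors of $\beta(S)$ name the states outside $S$. Fix one of them, $\beta(S+z_0)$. Its other lower neighbors $\beta(S-w+z_0)$ name the states $w\in S$. This determines $r$ and $s$.

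For any other $z\notin S$, the lower neighbors of $\beta(S+z)$ are named by the following consequence of (11), where $w,w'\in S$:

$$w=w'\iff\beta(S)\not\subseteq\beta(S-w+z_0)\cup\beta(S-w'+z).$$

We can now move to any adjacent set $S_1=S-w+z$ and keep the names. The upper neighbors of $\beta(S_1)$ are $\beta(S_1+w)=\beta(S+z)$ and, for $z'\notin S+z$,

$$\beta(S_1+z')=\beta(S_1)\cup\beta(S-w+z').$$

The lower neighbors of $\beta(S_1+w)$ are already named, so the same test names the rest. Thus $\beta(S)$ can be computed for any prescribed $s$-set $S$ in at most $s$ moves.

**Recovering the weights.** For an $s$-set $S$, now let $p_S$ be the sum of $a(x)$ over the rows $x$ supported in $\beta(S)$. Let $q_S$ be the sum of $b(y)$ over $y\notin\beta(S)$. By Lemma 1 and (11), their supports are $S$ and $[r]\setminus S$. Each $\langle p_S,q_T\rangle$ is a known sum of table entries. Each $\mu_S=\sum_zp_S(z)P(Y|z)$ is a known sum of rows.

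For adjacent $S_1,S_2$ containing $z$ and $T=(S_1\cup S_2)-z$,

$$\frac{p_{S_1}(z)}{p_{S_2}(z)}=\frac{\langle p_{S_1},q_T\rangle}{\langle p_{S_2},q_T\rangle}.$$

For each $z$, fix an $s$-set $S_z$ containing it and put $c_z=p_{S_z}(z)$. For $z\in S$, the number $\tilde p_S(z)=p_S(z)/c_z$ is a product of fewer than $s$ such ratios. So we can compute $\tilde p_S$ for any $S$.

As long as we have fewer than $r$ independent vectors $\tilde p_S$, choose $\alpha\ne0$ orthogonal to them and obtain one more from Lemma 3. Then solve the $r$ equations $\mu_S=\sum_z\tilde p_S(z)\,c_zP(Y|z)$ for the vectors $c_zP(Y|z)$, and normalize.

**Selecting the output.** Since $k>r/2$, Lemma 1 gives $r\le|\mathcal X|$. So the run just described takes polynomial time. Discard any run that exceeds this time or meets an undefined operation. Keep an output only if it is a list of distributions and every row of the table is a nonnegative combination of them, which is checked by linear programming.

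The true list is kept, and every kept list defines a latent cause. By Theorem 1, a shortest kept list is the true one. $\square$

## 5 Examples

### 5.1 Gaussian noise

Let the $P(Y|z)$ be Gaussians on $\mathbb R^d$ with a common nonsingular covariance and means $\nu_z$. Then (3) holds for some $c$ exactly when $\nu_z$ lies in the convex hull of the $\nu_w$ with $w\in K$. Indeed, if $\nu_z=\sum_w\lambda_w\nu_w$ is a convex combination, then

$$p(y|z)=c\prod_wp(y|w)^{\lambda_w}\le c\sum_wp(y|w)$$

for a constant $c$. Otherwise all ratios $p(y|w)/p(y|z)$ tend to zero along a separating direction. Means in general position therefore give purity of order $\min\{r,d+1\}$.

Suppose that both $X$ and $Y$ are of this form and $3\le r\le2d-1$. By Corollary 1, $Z$ is the only latent cause with at most $r$ states, including among causes with non-Gaussian conditionals. For $r=2d-1$, as many as $d-2$ of the means may lie inside the simplex spanned by the others. These states have no anchors, even in the tails.

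### 5.2 Values compatible with two states

Let every value of $X$ be possible under exactly two states, so that the values are the edges of a graph on $[r]$. By Lemma 1, minimum degree at least $k$ implies $k$-wise purity. Suppose that $X$ and $Y$ both come from graphs of minimum degree at least $(r+3)/2$. Then the cause is unique for every choice of positive weights. There are no anchors, and the table has only $O(r^2)$ rows and columns.

### 5.3 A unique cause that is not sufficiently scattered

For a nonnegative matrix with $r$ columns to be sufficiently scattered, the cone generated by its rows must contain $\{v:\sum_zv(z)\ge\sqrt{r-1}\,\|v\|_2\}$ [Huang et al., 2014]. In particular, it must contain every vector with one zero and $r-1$ ones.

Let $r=3m$ with $m\ge3$, and let $\tau$ be a permutation of $[r]$ made of $m$ cycles of length three. Form a matrix with one row for each $(m+1)$-set $S$. Its entry in column $z$ is

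- $0$ if $z\notin S$,
- $r$ if $z\in S$ and $\tau(z)\in S$,
- $1$ otherwise.

Normalize the columns and use the result for both conditionals. They are $2m$-wise pure and $2m\ge(r+3)/2$, so Corollary 1 applies.

Now multiply the columns of the original matrix by arbitrary positive numbers $d_z$, and let $z$ minimize $d_z$. Every $(m+1)$-set contains a pair $w,\tau(w)$, so every row has an entry of at least $rd_z$. A row that vanishes at $\tau(z)$ has entry at most $d_z$ at $z$. Hence every $v$ in the cone of the rows with $v(\tau(z))=0$ satisfies $v(z)\le\frac1r\sum_wv(w)$. The vector with a zero at $\tau(z)$ and ones elsewhere violates this. So neither factor is sufficiently scattered, under any rescaling.

## 6 Discussion and Conclusion

The intermediate orders of purity give a Kruskal-type theorem for two observed variables. If on each side every state can be separated from slightly more than half of the others, then the latent cause is unique among all causes of the same or smaller size. For finite ranges, it can also be computed efficiently.

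The threshold is exact for equal orders. As a condition on $k+l$, it is exact for infinitely many $r$. We have not determined the boundary for every pair $(k,l)$. The undecided pairs have $k+l\ge r+3$ and violate both (1) and (2), so they lie in a strip of width less than $\sqrt r$. The counterexamples that we know inside this strip have $\min\{k,l\}=O(\sqrt r)$, and it is open whether $k+l\ge r+3$ suffices once both orders are much larger than $\sqrt r$. Our results also assume that the distribution is known exactly. Stability under sampling error and approximate purity remains to be studied.

## References

E. Allman, C. Matias, and J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37, 2009.

S. Arora, R. Ge, R. Kannan, and A. Moitra. Computing a nonnegative matrix factorization – provably. In *Proceedings STOC 2012*.

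B. Bollobás. On generalized graphs. *Acta Mathematica Academiae Scientiarum Hungaricae*, 16, 1965.

D. Donoho and V. Stodden. When does non-negative matrix factorization give a correct decomposition into parts? In *Proceedings NIPS 2003*.

P. Erdős, P. Frankl, and Z. Füredi. Families of finite sets in which no set is covered by the union of $r$ others. *Israel Journal of Mathematics*, 51, 1985.

S. Fiorini, V. Kaibel, K. Pashkovich, and D. O. Theis. Combinatorial bounds on nonnegative rank and extended formulations. *Discrete Mathematics*, 313, 2013.

R. Ge and J. Zou. Intersecting faces: non-negative matrix factorization with new guarantees. In *Proceedings ICML 2015*.

J. Griggs, J. Stahl, and W. Trotter. A Sperner theorem on unrelated chains of subsets. *Journal of Combinatorial Theory A*, 36, 1984.

Y. Hu and L. Zhang. A proof of the strong Erdős–Frankl–Füredi cover-free conjecture. arXiv:2610.24442, 2026.

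K. Huang, N. Sidiropoulos, and A. Swami. Non-negative matrix factorization revisited: uniqueness and algorithm for symmetric decomposition. *IEEE Transactions on Signal Processing*, 62, 2014.

D. Janzing, E. Sgouritsa, O. Stegle, J. Peters, and B. Schölkopf. Detecting low-complexity unobserved causes. In *Proceedings UAI 2011*.

J. Katz-Samuels, G. Blanchard, and C. Scott. Decontamination of mutual contamination models. *Journal of Machine Learning Research*, 20, 2019.

R. Krone and K. Kubjas. Uniqueness of nonnegative matrix factorizations by rigidity theory. *SIAM Journal on Matrix Analysis and Applications*, 42, 2021.

J. Kruskal. Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra and its Applications*, 18, 1977.

M. Parnas, D. Ron, and A. Shraibman. The Boolean rank of the uniform intersection matrix and a family of its submatrices. *Linear Algebra and its Applications*, 574, 2019.

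M. Ramras and E. Donovan. The automorphism group of a Johnson graph. *SIAM Journal on Discrete Mathematics*, 25, 2011.

T. Saulus, S. Lacoste-Julien, and D. Sridhar. Unsupervised causal abstractions discovery. arXiv:2606.19594, 2026.

C. Scott, G. Blanchard, and G. Handy. Classification with asymmetric label noise: consistency and maximal denoising. In *Proceedings COLT 2013*.

S. Vavasis. On the complexity of nonnegative matrix factorization. *SIAM Journal on Optimization*, 20, 2009.

H. Wang and M. Yuan. Identifiability of nonnegative tensor decompositions via positive scattering. arXiv:2609.11606, 2026.
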